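# Sharp sensitivity of nonlinear optimal control problems with respect to the time scale *via* quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a local minimizer of a nonlinear optimal control problem can move when its time scale is perturbed by $\varepsilon$ in the Hausdorff metric. The time scale is an arbitrary compact set whose endpoints are kept fixed, the control set is compact, and the data have Lipschitz gradients in the state and control. Under quadratic growth of the cost in $L^1$ and a controllability condition, the displacement is at most a constant multiple of $\min_k(k\varepsilon+\ell_k)$, where $\ell_1\ge\ell_2\ge\dots$ are the lengths of the gaps of the time scale. For every infinite sequence of gap lengths, some time scale and problem attain this order. A bound linear in $\varepsilon$ holds for all such problems if and only if there are finitely many gaps. On every time scale, an additional margin condition gives the order $\varepsilon\log(1/\varepsilon)$, and a strengthened Weierstrass condition gives the order $\varepsilon$. We also expand the optimal value with respect to the time scale.

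**Mathematics Subject Classification.** 49K40, 49K15, 34N05, 90C31.

**Keywords and phrases.** Optimal control on time scales, Hausdorff metric, Quadratic growth, Coercivity, Sensitivity analysis, Controllability.

## 1. Introduction

Let $a<b$ be fixed. We study the parametric optimal control problem

$$\text{minimize}\quad J:=K(x(a),x(b),\omega)+\int_a^b L(t,x(t),u(t),\omega)\,\Delta t \tag{$\mathrm C_{\mathbb T,\omega}$}$$

over Lipschitz states $x$ and measurable controls $u$ satisfying

$$x^\Delta(t)=f(t,x(t),u(t),\omega)\quad\text{for $\Delta$-almost all } t\in\mathbb T\cap[a,b), \tag{1.1}$$

$$u(t)\in U, \tag{1.2}$$

$$\varphi(x(a),x(b),\omega)=0. \tag{1.3}$$

Here $x(t)\in\mathbb R^n$, the set $U\subset\mathbb R^m$ is compact, $\varphi$ has values in $\mathbb R^r$, and $\omega\in\mathbb R^d$. A *time scale* $\mathbb T$ is any closed subset of $[a,b]$ containing $a$ and $b$. Its *gaps* are the intervals $[t,\sigma(t))$, where $t$ is right-scattered and $\sigma$ is the forward jump. Their lengths are denoted by $\ell_1\ge\ell_2\ge\dots$, and this sequence is completed by zeros if it is finite. We refer to [3] for the time scale calculus.

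Time scales place continuous, discrete and hybrid problems in a single family. Šimon Hilscher and Zeidan [17] proved for each member of this family that coercivity of the second variation, together with controllability, yields a weak local minimum with quadratic growth. Under somewhat stronger hypotheses they showed that this minimum is a $\mathrm C^1$ function of $\omega$. The time scale is fixed in their results, and they leave constraints of the form (1.2) open. We ask how the solutions of *different* members of the family are related. In other words, we take the time scale itself as the parameter.

For dynamic equations without optimization, continuous dependence on the time scale is studied in [1, 11]. In optimal control, the approximation results known to us take an interval as the reference time scale. Convergence as the graininess tends to zero is treated in [14], and for sampled-data controls in [8]. When the perturbed time scale is finite, one obtains the Euler scheme. Its first order accuracy is proved in [10] under coercivity and in [2, 15] for control-affine problems; see also the survey [12]. Variations of finitely many sampling times appear in [7]. We are not aware of an earlier estimate for minimizers under perturbations of a general time scale.

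The shooting method of [17] does not apply here. An arbitrarily small perturbation of $\mathbb T$ can create new decision times, destroy coercivity, and split one minimizer into several (Example 3.6). Moreover, all gaps can be perturbed at once, and their effects accumulate.

Our first aim is to show that this accumulation is measured by

$$\Theta_{\mathbb T}(\varepsilon):=\min_{k\ge1}\,(k\varepsilon+\ell_k). \tag{1.4}$$

We assume the regularity, $L^1$ quadratic growth, and controllability hypotheses (H1)–(H3) of Section 2. Then a perturbation of size $\varepsilon$ moves the optimal state uniformly, and the optimal control in $L^1$, by at most $C\,\Theta_{\mathbb T}(\varepsilon)$ (Thm. 3.1). The reference control is only measurable, and regressivity is not required. If the initial state is fixed and the final state is free, then controllability is automatic and $U$ may be any compact set. Typical upper bounds are as follows.

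| Time scale $\mathbb T$ | Bound for $\Theta_{\mathbb T}(\varepsilon)$ |
|---|---|
| finitely many gaps | $C\varepsilon$ |
| $\{0\}\cup\{q^k:k\ge0\}$ with $0<q<1$ | $C\varepsilon\log(1/\varepsilon)$ |
| $\{0\}\cup\{1/k:k\ge1\}$ | $C\varepsilon^{2/3}$ |
| $\partial\mathbb T$ of upper box dimension less than $\vartheta$ | $C\varepsilon^{1/(1+\vartheta)}$ |
| arbitrary | $C\varepsilon^{1/2}$ |

For the last two rows, note that the left endpoints of the $k$ longest gaps are $\ell_k$-separated. Hence $\ell_k\le Ck^{-1/\vartheta}$ and $\ell_k\le(b-a)/k$, respectively.

Additional information on the Hamiltonian gives bounds that do not involve the geometry of $\mathbb T$. A margin condition gives $C\varepsilon\log(1/\varepsilon)$, and a strengthened Weierstrass condition gives $C\varepsilon$. In particular, when $U$ is a compact regular level set, the sufficient conditions of [17] together with (H1) and this Weierstrass condition give a linear bound on every time scale (Cor. 3.5).

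Our second aim is to prove that these estimates are sharp. For every infinite sequence of gap lengths there are a time scale and a convex problem whose minimizers move by at least $\Theta_{\mathbb T}(\varepsilon)/4$ for all small $\varepsilon$ (Thm. 4.1). Furthermore, (H1)–(H3) guarantee a linear bound exactly on the time scales with finitely many gaps (Thm. 4.2).

Comparing two minimizers through a growth condition is a classical idea ([6], Sect. 4.4). Here, however, a control for one time scale is in general not admissible for the other. We therefore let the two minimizers exchange their values away from the ends of the long gaps, so that the first order changes of the cost cancel. On the short gaps, admissibility is restored by random sampling. This is a form of randomized rounding [16]; its second order accuracy for smooth costs is used in another setting in [4].

Section 2 contains the hypotheses and two basic tools. The main theorem is proved in Section 3, and its sharpness in Section 4. In Section 5 we expand the optimal value, and Section 6 collects concluding remarks. Three auxiliary lemmas are proved in Appendix A.

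## 2. Optimal control problem on varying time scales

We begin by writing all problems on the common interval $[a,b]$. For a time scale $\mathbb S$ and $t\in[a,b)$ put

$$\pi_{\mathbb S}t:=\max\{s\in\mathbb S: s\le t\},\qquad \sigma_{\mathbb S}t:=\inf\{s\in\mathbb S:s>t\},\qquad \mu_{\mathbb S}(t):=\sigma_{\mathbb S}t-\pi_{\mathbb S}t .$$

The Lebesgue $\Delta$-integral on $\mathbb S$ is given by (see [9])

$$\int_a^b g(t)\,\Delta t=\int_a^b g(\pi_{\mathbb S}t)\,dt. \tag{2.1}$$

For Lipschitz functions $p,y$ on $[a,b]$ we have

$$\int_a^b\big[p(\sigma_{\mathbb S}t)^T\dot y(t)+\dot p(t)^Ty(\pi_{\mathbb S}t)\big]\,dt=p(b)^Ty(b)-p(a)^Ty(a). \tag{2.2}$$

Indeed, the integrand equals the derivative of $p^Ty$ almost everywhere outside the gaps, and the two have the same integral over each gap.

Let $d_H$ be the Hausdorff distance. Any two time scales satisfy

$$\|\pi_{\mathbb S}-\pi_{\mathbb T}\|_1+\|\sigma_{\mathbb S}-\sigma_{\mathbb T}\|_1\le8(b-a)\,d_H(\mathbb S,\mathbb T). \tag{2.3}$$

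To see this, let $\varepsilon=d_H(\mathbb S,\mathbb T)$ and set $\pi_{\mathbb S}t=b$ for $t\ge b$. Then $\pi_{\mathbb T}t\le\pi_{\mathbb S}(t+\varepsilon)+\varepsilon$. Since $\pi_{\mathbb S}$ is nondecreasing, the positive part of $\pi_{\mathbb T}-\pi_{\mathbb S}$ has integral at most $2\varepsilon(b-a)$. The other three one-sided estimates follow by symmetry.

A *control* is a Borel function $u:[a,b)\to U$. It is an *$\mathbb S$-control* if it is constant on every gap of $\mathbb S$. A *process* is a pair $w=(\xi,u)$ consisting of $\xi\in\mathbb R^n$ and a control. We use the norm $\|w\|:=|\xi|+\|u\|_1$. Let $\mathcal W$ be the set of all processes, and let $\mathcal W_{\mathbb S}$ consist of those with an $\mathbb S$-control.

The state of $w\in\mathcal W$ for the pair $(\mathbb S,\omega)$ solves

$$x(t)=\xi+\int_a^t f\big(\pi_{\mathbb S}s,x(\pi_{\mathbb S}s),u(s),\omega\big)\,ds, \tag{2.4}$$

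and we set

$$J_{\mathbb S}(w):=K(x(a),x(b),\omega)+\int_a^bL\big(\pi_{\mathbb S}t,x(\pi_{\mathbb S}t),u(t),\omega\big)\,dt,\qquad \Phi_{\mathbb S}(w):=\varphi(x(a),x(b),\omega).$$

A process $w\in\mathcal W_{\mathbb S}$ is *feasible* if $\Phi_{\mathbb S}(w)=0$. By (2.1), problem $(\mathrm C_{\mathbb S,\omega})$ is the minimization of $J_{\mathbb S}$ over the feasible processes, with the states interpolated linearly across the gaps.

We fix $\mathbb T$, $\hat\omega$, and a feasible process $\hat w=(\hat\xi,\hat u)$ of $(\mathrm C_{\mathbb T,\hat\omega})$ with state $\hat x$. On functionals, the subscript $\mathbb T$ refers to $(\mathbb T,\hat\omega)$ and the subscript $\mathbb S$ to $(\mathbb S,\omega)$. The letter $C$ denotes constants that do not depend on the perturbation or on the processes involved.

**(H1)** The functions $f,L$ are defined on $[a,b]\times\mathbb R^n\times\mathbb R^m\times\mathbb R^d$ and are differentiable in $(x,u)$. The functions $K,\varphi$ are differentiable in their two state variables. All four functions and these derivatives are locally Lipschitz in all variables.

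**Remark 2.1.** We restrict $\omega$ to the unit ball about $\hat\omega$ and $u$ to the convex hull of $U$. We also multiply the data by smooth nonnegative cutoff functions of the state variables, equal to one near the range of $\hat x$. The data and their derivatives are then bounded and globally Lipschitz. By (2.7) below, this does not affect processes near $\hat w$ when $(\mathbb S,\omega)$ is near $(\mathbb T,\hat\omega)$.

A *Bolza functional* $F$ has the same form and dynamics as $J$, with $(K,L)$ replaced by fixed functions $(K^F,L^F)$ of the same regularity. The components of $\Phi$ are examples. For $z=(t,x,p,\omega)$ define

$$H^F(z,v):=p^Tf(t,x,v,\omega)+L^F(t,x,v,\omega),\qquad H:=H^J .$$

For $p$ in a bounded set, the Lipschitz continuity of $H^F_u$ gives

$$\big|H^F(z,v)-H^F(z,v')-H^F(z',v)+H^F(z',v')\big|\le C\,|z-z'|\,|v-v'|. \tag{2.5}$$

Let $w_j=(\xi_j,u_j)\in\mathcal W$ for $j=0,1$, and let $\theta\in[0,1]$. We denote by $x_\theta$ the solution of (2.4) with initial value $(1-\theta)\xi_0+\theta\xi_1$ and integrand $(1-\theta)f(\cdot,\cdot,u_0,\omega)+\theta f(\cdot,\cdot,u_1,\omega)$. Writing $z_\theta(t):=(\pi_{\mathbb S}t,x_\theta(\pi_{\mathbb S}t),p_\theta(\sigma_{\mathbb S}t),\omega)$, we define $p_\theta$ and $q_\theta$ by

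$$p_\theta(t)^T=\nabla_2K^F+\int_t^b\big[(1-\theta)H^F_x(z_\theta,u_0)+\theta H^F_x(z_\theta,u_1)\big]\,ds,\qquad q_\theta^T:=p_\theta(a)^T+\nabla_1K^F .$$

The gradients of $K^F$ are taken at $(x_\theta(a),x_\theta(b),\omega)$. Since $\pi_{\mathbb S}s\le s\le\sigma_{\mathbb S}s$, both equations are of Volterra type and have unique solutions. These solutions are uniformly Lipschitz, and $p_\theta$ is uniformly bounded.

**Lemma 2.2.** *For every Bolza functional $F$,*

$$F_{\mathbb S}(w_1)-F_{\mathbb S}(w_0)=\int_0^1\Big\{q_\theta^T(\xi_1-\xi_0)+\int_a^b\big[H^F(z_\theta,u_1)-H^F(z_\theta,u_0)\big]dt\Big\}\,d\theta. \tag{2.6}$$

*If primed quantities belong to $(\mathbb S',\omega',w_0',w_1')$, then*

$$\|x_\theta-x_\theta'\|_\infty+\|p_\theta-p_\theta'\|_\infty+|q_\theta-q_\theta'|\le C\big(d_H(\mathbb S,\mathbb S')+|\omega-\omega'|+\|w_0-w_0'\|+\|w_1-w_1'\|\big). \tag{2.7}$$

*Proof.* Evaluate $F$ along $x_\theta$ with the running cost $(1-\theta)L^F(\cdot,\cdot,u_0,\omega)+\theta L^F(\cdot,\cdot,u_1,\omega)$, and differentiate in $\theta$. By (2.2) with $p=p_\theta$ and $y=\partial_\theta x_\theta$, the derivative is the expression in braces. This proves (2.6).

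For (2.7), subtract the two state equations, use (2.3) and the Lipschitz continuity of $x_\theta'$, and apply Gronwall's inequality to $\sup_{s\le t}|x_\theta(s)-x'_\theta(s)|$. The same argument backward in time gives the estimate for $p_\theta$, and hence for $q_\theta$. ∎

Let $\hat p^F,\hat q^F$ correspond to $(\mathbb T,\hat\omega,\hat w,\hat w)$, and put $\hat z^F_{\mathbb S}(t):=(\pi_{\mathbb S}t,\hat x(\pi_{\mathbb S}t),\hat p^F(\sigma_{\mathbb S}t),\hat\omega)$. Then (2.5)–(2.7) yield

$$F_{\mathbb S}(w_1)-F_{\mathbb S}(w_0)=(\hat q^F)^T(\xi_1-\xi_0)+\int_a^b\big[H^F(\hat z^F_{\mathbb S},u_1)-H^F(\hat z^F_{\mathbb S},u_0)\big]dt+O(\varrho\,\|w_1-w_0\|), \tag{2.8}$$

where $\varrho=\|w_0-\hat w\|+\|w_1-\hat w\|+d_H(\mathbb S,\mathbb T)+|\omega-\hat\omega|$.

The second tool turns any $w=(\xi,v)\in\mathcal W$ into a random element of $\mathcal W_{\mathbb S}$. Choose independent, uniformly distributed points $\zeta_G$ in the gaps $G$ of $\mathbb S$. Let $v'=v(\zeta_G)$ on $G$, and $v'=v$ outside the gaps. We call $w'=(\xi,v')$ the *$\mathbb S$-sample* of $w$. Its accuracy is measured by

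$$\operatorname{osc}_{\mathbb S}(v):=\sum_G|G|\,\min_{c\in U}\int_G|v(t)-c|\,dt .$$

**Lemma 2.3.** *For every $\mathbb S$-control $u$ and every Bolza functional $F$,*

$$\mathbb E\|v'-u\|_1=\|v-u\|_1,\qquad \operatorname{Var}\|w'-\hat w\|+\big|\mathbb EF_{\mathbb S}(w')-F_{\mathbb S}(w)\big|\le C\operatorname{osc}_{\mathbb S}(v).$$

*Proof.* The identity holds because $u$ is constant on each gap. Put $d_G:=\int_G|v(\zeta_G)-v(t)|\,dt$. Then $d_G\le C|G|$, and $\mathbb Ed_G\le2\int_G|v-c|\,dt$ for every $c\in U$. Hence $\sum_G\mathbb Ed_G^2\le C\operatorname{osc}_{\mathbb S}(v)$.

The variables $\int_G|v'-\hat u|\,dt$ are independent, and each differs from a constant by at most $d_G$. This gives the variance bound.

Now carry out the replacements one gap at a time. By (2.5)–(2.7), the replacement on $G$ changes $F_{\mathbb S}$ by

$$\int_G\big[H^F(z,v(\zeta_G))-H^F(z,v(t))\big]dt+O(d_G^2),$$

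where $z$ belongs to the process before this replacement. The point $z$ is constant on $G$ and independent of $\zeta_G$, so the integral has mean zero. We sum over the gaps and pass to the limit, which is allowed because $F_{\mathbb S}$ is bounded and continuous on $\mathcal W$. ∎

We now state the remaining hypotheses.

**(H2)** There are $\alpha,\delta_0>0$ such that $J_{\mathbb T}(w)-J_{\mathbb T}(\hat w)\ge\alpha\|w-\hat w\|^2$ for all feasible $w\in\mathcal W_{\mathbb T}$ with $\|w-\hat w\|\le\delta_0$.

For a multiplier $\hat\gamma\in\mathbb R^r$, specified in (H3), let $\mathcal L:=J+\hat\gamma^T\Phi$. The symbols $\hat p,\hat q,\hat z_{\mathbb S}$ without a superscript refer to $\mathcal L$. The excess function is

$$E(t,v):=H(\hat z_{\mathbb T}(t),v)-H(\hat z_{\mathbb T}(t),\hat u(t)).$$

A *tangent field* is a bounded Lipschitz map $X:[a,b]\times\mathbb R^m\to\mathbb R^m$ such that, for each $t$, the flow of $X(t,\cdot)$ leaves $U$ invariant in both directions. Let $M$ be the Jacobian of $\varphi$ in the state variables at $(\hat x(a),\hat x(b),\hat\omega)$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$.

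**(H3)** One of the following two conditions holds.

(a) For $j=1,\dots,r$ there are $\xi_j\in\mathbb R^n$ and a tangent field $X_j$ such that the solution on $\mathbb T$ of the linearized system along $\hat w$,
$$\eta^\Delta=f_x\,\eta+f_u\,X_j(t,\hat u(t)),\qquad\eta(a)=\xi_j,$$
satisfies $M\binom{\eta(a)}{\eta(b)}=e_j$. We then define $-\hat\gamma_j$ as the first variation of $J$ in this direction.

(b) The set $U$ is convex, $f$ is affine in $u$, and $L$ is convex in $u$. The maximum principle holds with some $\hat\gamma$, that is, $\hat q=0$ and $E(t,\cdot)\ge0$ on $U$ for almost all $t$. For every small $y\in\mathbb R^r$ there is $w^y=(\xi^y,u^y)\in\mathcal W_{\mathbb T}$ with
$$\Phi_{\mathbb T}(w^y)=y,\qquad\|w^y-\hat w\|\le C|y|,\qquad\int_a^bE(t,u^y(t))\,dt\le C|y|^2 .$$

**Remark 2.4.** Condition (a) extends the $M$-controllability of [17] to general control sets. If $\varphi=x(a)-x_0$, it holds for every $U$ with $X_j=0$ and $\xi_j=e_j$. Condition (b) is intended for bang-bang controls with terminal constraints, where $w^y$ is obtained by moving the switching times.

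Two optional conditions will improve the estimate. For $s>0$ let

$$D(t,s):=\max\big\{|v-\hat u(t)|:\ v\in U,\ E(t,v)\le s\,|v-\hat u(t)|\big\}.$$

**(M)** There is $C>0$ such that $\int_{\{\mu_{\mathbb T}\le s\}}D(t,s)\,dt\le Cs$ for all $s>0$.

**(W)** There is $c>0$ such that $E(t,v)\ge c\,|v-\hat u(t)|^2$ for all $v\in U$ and almost all $t$ with $\mu_{\mathbb T}(t)\le c$.

For a scalar bang-bang control with switching function $\phi$, the margin condition (M) follows from the usual assumption $\operatorname{meas}\{|\phi|\le s\}\le Cs$. The strengthened Weierstrass condition (W) is the quadratic growth of the Hamiltonian known from continuous time theory [5, 13]. It is not imposed on gaps longer than $c$.

## 3. Sensitivity *via* quadratic growth

Throughout this section $0<\varepsilon\le1/3$, and $\Theta$ denotes one of the following functions:

$$\Theta(\varepsilon)=\Theta_{\mathbb T}(\varepsilon);\qquad \Theta(\varepsilon)=\varepsilon\log(1/\varepsilon)\ \text{ if (M) holds};\qquad\Theta(\varepsilon)=\varepsilon\ \text{ if (W) holds}.$$

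In each case $\Theta(\varepsilon)\ge\varepsilon$, and $\Theta(\varepsilon)\to0$ as $\varepsilon\to0$. Given $\delta_1>0$, let $\mathcal F(\mathbb S,\omega)$ be the set of feasible processes of $(\mathrm C_{\mathbb S,\omega})$ with $\|w-\hat w\|\le\delta_1$. Let $V(\mathbb S,\omega)$ be the infimum of $J_{\mathbb S}$ on this set.

**Theorem 3.1** (Sensitivity with respect to the time scale). *Assume* (H1)–(H3). *For every sufficiently small $\delta_1>0$ there are $\varepsilon_0,C>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $d_H(\mathbb S,\mathbb T)\le\varepsilon$ and $|\omega-\hat\omega|\le\varepsilon_0$, then $\mathcal F(\mathbb S,\omega)$ is nonempty. Moreover, let $\kappa\ge0$, and let $w_*=(\xi_*,u_*)\in\mathcal F(\mathbb S,\omega)$, with state $x_*$, satisfy $J_{\mathbb S}(w_*)\le V(\mathbb S,\omega)+\kappa$. Then*

$$\|x_*-\hat x\|_\infty+\|u_*-\hat u\|_1\le C\big(\Theta(\varepsilon)+|\omega-\hat\omega|+\sqrt\kappa\big). \tag{3.1}$$

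For small $\varepsilon_0$, every exact minimizer in $\mathcal F(\mathbb S,\omega)$ is therefore a local minimizer of $(\mathrm C_{\mathbb S,\omega})$. Exact minimizers exist, for instance, when $\mathbb S$ is finite. Hypothesis (H2) is also necessary for the conclusion, as one sees by taking $\mathbb S=\mathbb T$, $\omega=\hat\omega$ and $\varepsilon\to0$.

Before the proof we describe the exchange of controls and state three lemmas. Let $d_H(\mathbb S,\mathbb T)\le\varepsilon$ and $\tau\in(0,1/8]$, and put

$$\nu:=\Theta(\varepsilon)+|\omega-\hat\omega|,\qquad h:=\Theta(\varepsilon)/\tau,\qquad\bar\mu:=\mu_{\mathbb S}+\mu_{\mathbb T}.$$

Until $\tau$ is fixed at the end of a proof, the constants $C$ do not depend on it.

Let $G_i=[t_i,t_i+\ell_i)$, $1\le i\le N$, be the gaps of $\mathbb T$ longer than $h$. Since $\ell_i>8\varepsilon$, the interval $(t_i+\varepsilon,t_i+\ell_i-\varepsilon)$ lies in a gap $G_i'$ of $\mathbb S$ whose endpoints are within $\varepsilon$ of those of $G_i$. The gaps $G'_i$ are distinct. Interchanging the two time scales shows that every gap of $\mathbb S$ longer than $2h$ is among them. With $\ell'_i:=|G'_i|$ we have

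$$|G_i\triangle G_i'|\le2\varepsilon\le2\tau\ell_i,\qquad\max\{\ell_i,\ell_i'\}\le2\,|G_i\cap G_i'|. \tag{3.2}$$

Define the *boundary layer* $B:=\bigcup_i(G_i\triangle G_i')$ and the *fine part* $Z:=[a,b)\setminus\bigcup_i(G_i\cup G_i')$. The sets $B$, $Z$ and $G_i\cap G_i'$ partition $[a,b)$, and

$$|B|\le2\varepsilon N\le2\sum_{k\ge1}\min\{\varepsilon,\ell_k\}\to0\quad\text{as }\varepsilon\to0. \tag{3.3}$$

Furthermore,

$$|\hat z_{\mathbb S}-\hat z_{\mathbb T}|\le C\bar\mu\ \text{ on }[a,b),\qquad\bar\mu\le3h\ \text{ on }Z,\qquad|\hat z_{\mathbb S}-\hat z_{\mathbb T}(t_i)|\le C\varepsilon\ \text{ on }G_i'. \tag{3.4}$$

Let $u$ be an $\mathbb S$-control with values $u_i$ on $G_i'$, and let $v$ be a $\mathbb T$-control with values $v_i$ on $G_i$. The *exchange* of $(u,v)$ consists of the controls

$$v^{\mathbb S}:=\begin{cases}v_i&\text{on }G_i',\\ v&\text{on }Z,\\ u&\text{elsewhere,}\end{cases}\qquad\qquad u^{\mathbb T}:=\begin{cases}u_i&\text{on }G_i,\\ u&\text{on }Z,\\ v&\text{elsewhere.}\end{cases}$$

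Outside $B$ we have $v^{\mathbb S}=v$, while $\int_B|v^{\mathbb S}-u|\,dt\le2\tau\sum_i\ell_i|u_i-v_i|$. Thus (3.2) gives

$$\begin{gathered}\|v^{\mathbb S}-u\|_1\le2\|u-v\|_1,\qquad\operatorname{osc}_{\mathbb S}(v^{\mathbb S})\le2h\|u-v\|_1,\\ \|v^{\mathbb S}-v\|_1\le\int_B|u-v|\,dt+4\tau\|u-v\|_1 .\end{gathered} \tag{3.5}$$

The same bounds hold with $(\mathbb S,u)$ and $(\mathbb T,v)$ interchanged. From (2.5) and (3.4) we also obtain

$$\begin{aligned}\int_a^b\big[H(\hat z_{\mathbb S},v^{\mathbb S})-H(\hat z_{\mathbb S},u)\big]dt={}&\sum_i\ell_i'\big[E(t_i,v_i)-E(t_i,u_i)\big]\\&+\int_Z\big[E(t,v)-E(t,u)\big]dt+O(h\|u-v\|_1).\end{aligned} \tag{3.6}$$

The next three lemmas hold under (H1)–(H3) and are proved in Appendix A. The first restores the endpoint constraint at a second order cost, uniformly in $\mathbb S$.

**Lemma 3.2.** *There are $\varrho_0,C_0>0$ such that, whenever $w\in\mathcal W_{\mathbb S}$ and $\varrho:=\|w-\hat w\|+\nu\le\varrho_0$, some feasible $\tilde w\in\mathcal W_{\mathbb S}$ satisfies*

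$$\|\tilde w-w\|\le C_0|\Phi_{\mathbb S}(w)|\le C\varrho,\qquad J_{\mathbb S}(\tilde w)\le\mathcal L_{\mathbb S}(w)+C_0\varrho\,|\Phi_{\mathbb S}(w)|. \tag{3.7}$$

Put $\beta:=C_0^2(\alpha+128/\alpha)$ and $P:=\mathcal L+\beta|\Phi|^2$. This is a Bolza functional with Hamiltonian $H$. Since $\Phi_{\mathbb T}(\hat w)=0$, we have $\hat p^P=\hat p$ and $\hat q^P=\hat q$.

**Lemma 3.3.** *There is $\delta_2>0$ such that*

$$P_{\mathbb T}(w)-P_{\mathbb T}(\hat w)\ge\tfrac\alpha4\|w-\hat w\|^2\quad\text{for } w\in\mathcal W_{\mathbb T},\ \|w-\hat w\|\le\delta_2. \tag{3.8}$$

*Moreover, $\hat q=0$, and for almost all $t$,*

$$E(t,v)\ge-C\mu_{\mathbb T}(t)\,|v-\hat u(t)|^2\quad\text{for all }v\in U. \tag{3.9}$$

The last lemma estimates a control on the boundary layer. It is the only place where the three choices of $\Theta$ are distinguished.

**Lemma 3.4.** *For every $C_1>0$ there is $C$ such that, for every control $u$ and every $s\ge\Theta(\varepsilon)$,*

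$$\int_B|u-\hat u|\,dt\le C\big(\Theta(\varepsilon)+\tau s\big)+\frac1s\int_a^b\big(E(t,u)-C_1\bar\mu\,|u-\hat u|\big)^+dt. \tag{3.10}$$

*Proof of Theorem 3.1.* Let $\delta_1\le\delta_2/4$ be small enough for Remark 2.1. Choose $\delta_3\in(0,\varrho_0/2]$ so that the process $\tilde w$ of Lemma 3.2 lies in $\mathcal F(\mathbb S,\omega)$ whenever $\|w-\hat w\|\le\delta_3$ and $\nu\le\delta_3$. We take $\varepsilon_0$ so small that $\nu\le\delta_3$.

**Step 1.** We prove feasibility and derive two inequalities for processes in $\mathcal W$.

Lipschitz functions are dense in $L^1$ of the $\Delta$-measure of $\mathbb T$. Hence $\|g\circ\pi_{\mathbb T}-\hat u\|_1<\delta_3/16$ for some Lipschitz $g$. By (2.3), the same holds with $\pi_{\mathbb S}$ when $\varepsilon_0$ is small. Composing $g\circ\pi_{\mathbb S}$ with a Borel nearest point map onto $U$ gives an $\mathbb S$-control $u_0$ with $\|u_0-\hat u\|_1\le\delta_3/8$. Lemma 3.2, applied to $(\hat\xi,u_0)$, shows that $\mathcal F(\mathbb S,\omega)\ne\emptyset$.

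Let $w_*$ be as in the theorem and put $R:=\|w_*-\hat w\|$. For $w\in\mathcal W_{\mathbb S}$ with $\|w-\hat w\|\le\delta_3$, estimate (3.7) and Young's inequality give

$$P_{\mathbb S}(w_*)\le J_{\mathbb S}(\tilde w)+\kappa\le P_{\mathbb S}(w)+\tfrac\alpha{256}\big(\|w-\hat w\|^2+\nu^2\big)+\kappa .$$

Now let $w=(\xi,v)\in\mathcal W$ satisfy $\|w-\hat w\|\le\delta_3/4$, and let $w'$ be its $\mathbb S$-sample. By Lemma 2.3, $\mathbb E\|w'-\hat w\|\le\|w-\hat w\|+2\|u-\hat u\|_1$ for every $\mathbb S$-control $u$. With $u=u_0$ this mean is at most $\delta_3/2$. By Chebyshev's inequality, the event $\|w'-\hat w\|>\delta_3$ thus has probability at most $C\operatorname{osc}_{\mathbb S}(v)$.

Outside this event the last display applies to $w'$. On the event it fails by at most a constant, because $P$ is bounded. We take expectations, now bounding the mean with $u=u_*$, and obtain

$$P_{\mathbb S}(w_*)-P_{\mathbb S}(w)\le\tfrac\alpha{256}\big(\|w-\hat w\|+2R\big)^2+C\nu^2+\kappa+C\operatorname{osc}_{\mathbb S}(v). \tag{3.11}$$

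For the $\mathbb T$-sample we have $\mathbb E\|w'-\hat w\|=\|w-\hat w\|$. The same argument, applied to (3.8), therefore gives

$$P_{\mathbb T}(w)-P_{\mathbb T}(\hat w)\ge\tfrac\alpha4\|w-\hat w\|^2-C\operatorname{osc}_{\mathbb T}(v)\quad\text{for }w\in\mathcal W,\ \|w-\hat w\|\le\delta_2/2. \tag{3.12}$$

**Step 2.** We exchange the pair $(u_*,\hat u)$. Put

$$w^{\mathbb T}:=(\xi_*,u_*^{\mathbb T}),\qquad w^{\mathbb S}:=(\hat\xi,\hat u^{\mathbb S}),\qquad\lambda:=\int_B|u_*-\hat u|\,dt .$$

By (3.5), and because $u_*^{\mathbb T}=u_*$ outside $B$,

$$R-\lambda\le\|w^{\mathbb T}-\hat w\|\le2R,\qquad\max\big\{\|w^{\mathbb T}-w_*\|,\|w^{\mathbb S}-\hat w\|\big\}\le\lambda+4\tau R\le2R .$$

Also $\|w^{\mathbb S}-\hat w\|\le C|B|\le\delta_3/4$ for small $\varepsilon_0$, by (3.3). Hence (3.11), (3.12) and (3.5) yield

$$\begin{aligned}I_{\mathbb T}&:=P_{\mathbb T}(w^{\mathbb T})-P_{\mathbb T}(\hat w)\ge\tfrac\alpha4R^2-C(\lambda+h)R,\\ I_{\mathbb S}&:=P_{\mathbb S}(w_*)-P_{\mathbb S}(w^{\mathbb S})\le\tfrac\alpha{16}R^2+ChR+C\nu^2+\kappa .\end{aligned} \tag{3.13}$$

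**Step 3.** We show that these two increments nearly coincide.

Write both by means of (2.6). By (2.7), the corresponding quantities $x_\theta,p_\theta,q_\theta$ differ by at most $C(\nu+\lambda+\tau R)$. The increment of the initial state is $\xi_*-\hat\xi$ in both formulas.

On $Z$, both integrands have the form $H(z,u_*)-H(z,\hat u)$. On $G_i$ for $I_{\mathbb T}$, and on $G_i'$ for $I_{\mathbb S}$, they are constants of the form $H(z,u_{*i})-H(z,\hat u_i)$. Elsewhere they vanish. Corresponding points $z$ differ by at most $C(h+\nu+\lambda+\tau R)$. Therefore (2.5) and (3.2) give

$$I_{\mathbb T}-I_{\mathbb S}\le C(h+\nu+\lambda+\tau R)R+\sum_i|\ell_i-\ell_i'|\,\sup_\theta\big|H(z_\theta(t_i),u_{*i})-H(z_\theta(t_i),\hat u_i)\big|,$$

where $z_\theta$ belongs to $I_{\mathbb T}$. Since $|z_\theta-\hat z_{\mathbb T}|\le CR$ and $|\ell_i-\ell_i'|\le2\tau\ell_i$, the last sum is at most

$$2\tau\int_a^b|E(t,u_*^{\mathbb T})|\,dt+C\tau R^2 .$$

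By (2.8) and $\hat q=0$, we have $\int_a^bE(t,u_*^{\mathbb T})\,dt=I_{\mathbb T}+O(R^2)$. By (3.9), the negative part satisfies

$$\int_a^bE(t,u_*^{\mathbb T})^-\,dt\le C\sum_i\ell_i^2|u_{*i}-\hat u_i|^2+ChR\le C(R^2+hR). \tag{3.14}$$

Since $|E|=E+2E^-$, it follows that

$$(1-2\tau)I_{\mathbb T}\le I_{\mathbb S}+C(h+\nu+\lambda+\tau R)R .$$

Inserting (3.13) and using $1-2\tau\ge3/4$, we get

$$\tfrac\alpha8R^2\le C(h+\nu+\lambda+\tau R)R+C\nu^2+\kappa .$$

Thus there is $\tau_0>0$ such that, for all $\tau\le\tau_0$,

$$R\le C\big(h+\nu+\lambda+\sqrt\kappa\big). \tag{3.15}$$

**Step 4.** It remains to estimate $\lambda$.

Since $R\le\delta_1$, we may assume that $\kappa$ is small. Then (3.15) with $\tau=\tau_0$, together with (3.3), shows that $R\le\delta_3/4$ for small $\varepsilon_0$.

For a Borel set $A\subset[a,b)$, let $v=\hat u$ on $A$ and $v=u_*$ elsewhere. The process $w=(\xi_*,v)$ satisfies $\|w-\hat w\|\le R$, and $\operatorname{osc}_{\mathbb S}(v)\le\int_A\mu_{\mathbb S}|u_*-\hat u|\,dt$. Put $\varrho:=R+\nu+\sqrt\kappa$. From (3.11), (2.8), (2.5) and (3.4) we obtain, for some constant $C_1$,

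$$\int_A\big(E(t,u_*)-C_1\bar\mu\,|u_*-\hat u|\big)\,dt\le C\varrho^2 .$$

Choose $A$ to be the set where the integrand is positive. Lemma 3.4 with $s=\varrho/\sqrt\tau$ then gives $\lambda\le C(\Theta(\varepsilon)+\sqrt\tau\,\varrho)$.

We insert this into (3.15) and fix $\tau$ so small that the term $C\sqrt\tau R$ is absorbed. Now $h\le C\Theta(\varepsilon)$, and so $R\le C(\nu+\sqrt\kappa)$. The estimate for the state follows from (2.7). ∎

We next connect the theorem with the second variation. Theorem 3.3 of [17] concerns a feasible pair with a piecewise rd-continuous control and a constraint $\psi=0$ on the control. It assumes the second order regularity, regressivity and rank conditions (A2) of [17], $M$-controllability, the weak maximum principle in normal form, and coercivity of the second variation. Its conclusion implies

$$J_{\mathbb T}(w)-J_{\mathbb T}(\hat w)\ge\alpha'\big(|\xi-\hat\xi|^2+\|u-\hat u\|_2^2\big)$$

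with some $\alpha'>0$, for all feasible piecewise rd-continuous pairs uniformly close to $(\hat x,\hat u)$.

**Corollary 3.5.** *Let $U=\{v:\psi(v)=0\}$ be compact, where $\psi$ is $\mathrm C^2$ and $\nabla\psi$ is surjective on $U$. Assume* (H1), *the hypotheses of* [17, Thm. 3.3] *for $(\mathrm C_{\mathbb T,\hat\omega})$, and condition* (W) *for the corresponding multiplier. Then* (H2) *and* (H3) *hold. Hence* (3.1) *holds with $\Theta(\varepsilon)=\varepsilon$, whatever the time scale $\mathbb T$ is.*

*Proof.* Let $\Pi(v)$ be the orthogonal projection onto $\ker\nabla\psi(v)$, cut off outside a neighborhood of $U$. For Lipschitz $g$, the map $X(t,v)=\Pi(v)g(t)$ is a tangent field. The functions $\Pi(\hat u)g$ form a subspace that is $L^1$-dense among the tangent functions. Since $\mathbb R^r$ is finite dimensional, $M$-controllability gives (H3)(a). By the weak maximum principle, the vector $\hat\gamma$ defined there is the given multiplier.

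The construction in case (a) of Lemma 3.2 does not use (H2). It preserves piecewise rd-continuity and changes the control uniformly by $O(|\Phi_{\mathbb T}(w)|)$. The proof of (3.8), with the result of [17] in place of (H2), therefore gives $\alpha'',\delta>0$ such that

$$P_{\mathbb T}(w)-P_{\mathbb T}(\hat w)\ge\alpha''\|w-\hat w\|^2 \tag{3.16}$$

whenever $u$ is piecewise rd-continuous and $|\xi-\hat\xi|,\|u-\hat u\|_\infty\le2\delta$.

After decreasing $\delta$, inequality (3.16) extends by continuity to all $\mathbb T$-controls with $\|u-\hat u\|_\infty\le\delta$. Indeed, approximate $u-\hat u$ in $L^1$ by continuous functions $g$ on $\mathbb T$ with $|g|\le\delta$, and project $\hat u+g$ onto $U$. This projection is continuous near $U$.

Finally, let $w\in\mathcal W_{\mathbb T}$ with $\|w-\hat w\|$ small. Then $\mu_{\mathbb T}\le c$ on $A:=\{|u-\hat u|>\delta\}$. Let $w^\circ$ be obtained from $w$ by replacing $u$ with $\hat u$ on $A$. By (2.8) and (W),

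$$P_{\mathbb T}(w)-P_{\mathbb T}(w^\circ)\ge\big(c\delta-C\|w-\hat w\|\big)\|w-w^\circ\|\ge\|w-w^\circ\|^2 .$$

Adding (3.16) for $w^\circ$ proves (H2). ∎

The following example shows that uniqueness, and uniform convergence of the controls, cannot be added to Theorem 3.1.

**Example 3.6.** Minimize $2x(1)^2-\int_0^1u^2\,\Delta t$ subject to $x^\Delta=u\in[-1,1]$ and $x(0)=0$. On $\mathbb T=\{0,1\}$ the cost is $u(0)^2$. Thus the second variation at $\hat u=0$ is coercive, and (H1)–(H3) and (W) hold. On $\mathbb S=\{0,1-\varepsilon,1\}$ the cost is

$$2\big((1-\varepsilon)u_1+\varepsilon u_2\big)^2-(1-\varepsilon)u_1^2-\varepsilon u_2^2 .$$

For $\varepsilon<1/2$ it is strictly concave in $u_2$. Every local minimizer therefore has $|u_2|=1$, and by symmetry the minimizers occur in pairs.

## 4. Sharpness of the modulus

The examples of this section use the scalar system

$$x^\Delta=u,\qquad u\in[0,1],\qquad x(a)=0, \tag{4.1}$$

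which satisfies (H3)(a). For a Lipschitz function $g$, identity (2.2) with $p(t)=t$ shows that on every time scale $\mathbb S$,

$$\Lambda_g:=b\,x(b)-\int_a^b\big[x+(t+g(t))\,u\big]\Delta t=\int_a^b\big[\mu_{\mathbb S}(t)-g(\pi_{\mathbb S}t)\big]u(t)\,dt. \tag{4.2}$$

The costs $x(b)^2+\Lambda_g$ and $-\Lambda_g$ satisfy (H1). They are convex and continuous in $u$, so minimizers exist by weak compactness, and all local minimizers are global. We perturb $\mathbb T$ to

$$\mathbb T_\varepsilon:=(\mathbb T+[0,\varepsilon])\cap[a,b],\qquad d_H(\mathbb T_\varepsilon,\mathbb T)\le\varepsilon .$$

**Theorem 4.1** (Sharpness). *Let $\ell_1\ge\ell_2\ge\dots>0$ be summable. There are a time scale $\mathbb T$ with these gap lengths and a problem satisfying* (H1)–(H3) *such that, for all small $\varepsilon>0$, every local minimizer on $\mathbb T_\varepsilon$ satisfies*

$$|x_*(b)-\hat x(b)|=\|u_*-\hat u\|_1\ge\tfrac14\,\Theta_{\mathbb T}(\varepsilon).$$

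*Proof.* Put $t_k:=\sum_{j>k}\ell_j$ for $k\ge0$, and let $\mathbb T:=\{0\}\cup\{t_k:k\ge0\}$, with $a=0$ and $b=t_0$. Let $g$ be nondecreasing and Lipschitz with $g(t_k)=\ell_{k+1}$. Linear interpolation gives such a function, because $0\le\ell_{k+1}-\ell_{k+2}\le t_k-t_{k+1}$.

We minimize $J=x(b)^2+\Lambda_g$ subject to (4.1). Since $\mu_{\mathbb T}(t_k)=\ell_k\ge g(t_k)$ for $k\ge1$, formula (4.2) gives $J\ge\|u\|_1^2$ on $\mathbb T$. Hence $\hat u=0$ satisfies (H2).

Write $\Theta=\Theta_{\mathbb T}(\varepsilon)$. As all $\ell_k$ are positive, $\Theta/\varepsilon\to\infty$, so we may assume $\Theta\ge8\varepsilon$. For $k:=\lfloor\Theta/(2\varepsilon)\rfloor$, definition (1.4) gives $\ell_k\ge\Theta/2$. The intervals $[t_j,t_j+\varepsilon)$ with $1\le j\le k-1$ are therefore disjoint. On them $\mu_{\mathbb T_\varepsilon}=0$ and $g\ge\Theta/2$.

Let $u_*$ be a minimizer on $\mathbb T_\varepsilon$, and put $R:=\|u_*\|_1=x_*(b)$. By (4.2), optimality requires $u_*=1$ almost everywhere on the set where $\mu_{\mathbb T_\varepsilon}=0$ and $g>2R$. If $R<\Theta/4$, this set contains the above intervals. Then

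$$R\ge(k-1)\varepsilon>\Theta/2-2\varepsilon\ge\Theta/4,$$

which is a contradiction. ∎

Three choices of the gap lengths are worth recording.

- For $\ell_k=2^{-k}$ we may take $g(t)=t/2$, so the data are polynomial. Here $E(t,v)=\mu_{\mathbb T}(t)v/2$, and (M) holds. Thus the logarithm under (M) cannot be removed.
- For $\ell_k=1/(k(k+1))$ we get $\mathbb T=\{0\}\cup\{1/k:k\ge1\}$ and may take $g(t)=t^2/(1+t)$. The displacement has exact order $\varepsilon^{2/3}$, with analytic data.
- For $\ell_k=1/(k\log^2(k+1))$, no Hölder estimate with exponent greater than $1/2$ holds.

In Theorem 4.1 we chose the arrangement of the gaps. The next result applies to every given time scale.

**Theorem 4.2** (Time scales with linear sensitivity). *For a time scale $\mathbb T$ the following statements are equivalent.*

(i) *$\mathbb T$ has finitely many gaps.*

(ii) *For every problem on $\mathbb T$ satisfying* (H1)–(H3), *the conclusion of Theorem 3.1 holds with $\Theta(\varepsilon)=\varepsilon$.*

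(iii) *The same holds for every problem on $\mathbb T$ satisfying* (H1)–(H3) *and* (M).

*Proof.* With $N$ gaps we have $\Theta_{\mathbb T}(\varepsilon)\le(N+1)\varepsilon$, so (i) implies (ii). Clearly (ii) implies (iii). Suppose now that $\mathbb T$ has infinitely many gaps, and write $\mu=\mu_{\mathbb T}$.

By compactness there are a point $t^*$ and gaps $[s_j,s_j+l_j)$ with $l_j$ strictly decreasing to zero and $|s_i-t^*|\le l_j$ for $i>j$. The function

$$g_0(t):=\inf_j\big(l_j+|t-s_j|\big)$$

is nonnegative and $1$-Lipschitz. If $j$ is the least index with $l_j<s$, then $\{g_0<s\}\subset(s_j-s,s_j+s)\cup(t^*-2s,t^*+2s)$. Hence $\operatorname{meas}\{g_0<s\}\le6s$.

Let $Y$ be the set of right-scattered $y\in\mathbb T$ with $\mu(y)\ge g_0(y)/2$. It contains every $s_j$. Define the Lipschitz function

$$g(t):=\min\Big\{g_0(t),\ \inf_{y\in Y}\big(\tfrac12\mu(y)+3|t-y|\big)\Big\}.$$

The definition of $Y$ gives $g\ge g_0/4$. On $Y$ we have $\mu-g\ge\mu/2\ge(g_0+\mu)/6$.

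Let $t\in\mathbb T\setminus Y$ with $t<b$, so that $g_0(t)\ge2\mu(t)$. If $y\in Y$ and $y>t$, then $y-t\ge\mu(t)$. If $y<t$, then $t-y\ge\mu(y)\ge g_0(y)/2$, and so $3(t-y)\ge g_0(t)$. Consequently $g(t)\ge2\mu(t)$. At such points we thus have

$$g-\mu\ge g/2\ge g_0/8\ge(g_0+\mu)/12 .$$

It follows that $\phi(t):=g(\pi_{\mathbb T}t)-\mu(t)$ satisfies $|\phi|\ge g_0/12$ on $[a,b)$. Therefore $\operatorname{meas}\{|\phi|\le s\}\le72s$.

We minimize $J=-\Lambda_g$ subject to (4.1). Let $\hat u=1$ on the gaps starting in $Y$, and $\hat u=0$ elsewhere. Then $E(t,v)=|\phi(t)|\,|v-\hat u(t)|$, so (M) holds. For a feasible process on $\mathbb T$ with $R=\|u-\hat u\|_1$, and for $s=R/144$,

$$J_{\mathbb T}(w)-J_{\mathbb T}(\hat w)=\int_a^b|\phi|\,|u-\hat u|\,dt\ge s(R-72s)=R^2/288 .$$

Thus (H2) holds as well.

Since $g>0$ almost everywhere, every minimizer $u_*$ on $\mathbb T_\varepsilon$ vanishes almost everywhere on $\{\mu_{\mathbb T_\varepsilon}=0\}$. When $l_j\ge\varepsilon$, this set contains $[s_j,s_j+\varepsilon)$, where $\hat u=1$. Hence

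$$\|u_*-\hat u\|_1/\varepsilon\ge\#\{j:l_j\ge\varepsilon\}\to\infty,$$

and (iii) fails. ∎

## 5. Application to the optimal value

The perturbed optimal value can be computed from $\hat x$, $\hat u$ and the multipliers, up to an error quadratic in the displacement bound. Take $\tau=1/8$ in Section 3. Let $\bar u=\hat u_i$ on $G_i'$ and $\bar u=\hat u$ on $Z$. At the remaining points, let $\bar u(t)$ be a measurable selection of the minimizers of $H(\hat z_{\mathbb S}(t),\cdot)$ over $U$.

**Theorem 5.1** (Expansion of the value). *In the setting of Theorem 3.1, with $\varepsilon_0$ small and $\nu=\Theta(\varepsilon)+|\omega-\hat\omega|$,*

$$\begin{aligned}V(\mathbb S,\omega)={}&(K+\hat\gamma^T\varphi)(\hat x(a),\hat x(b),\omega)\\&+\int_a^b\Big\{H\big((\pi_{\mathbb S}t,\hat x(\pi_{\mathbb S}t),\hat p(\sigma_{\mathbb S}t),\omega),\bar u(t)\big)-\hat p(\sigma_{\mathbb S}t)^T\dot{\hat x}(t)\Big\}dt+O(\nu^2).\end{aligned} \tag{5.1}$$

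*Proof.* We have $\bar u=\hat u$ outside $B$. We claim that $E(t,\bar u)\le C\bar\mu\,|\bar u-\hat u|$ almost everywhere on $B$. Where $\bar u$ minimizes $H(\hat z_{\mathbb S},\cdot)$, this follows from (2.5) and (3.4). On $G_i'\setminus G_i$ we have $\ell_i\le2\bar\mu(t)$, so (2.5) and (3.9) give

$$E(t,\hat u_i)\le-E(t_i,\hat u(t))+C\bar\mu(t)|\hat u_i-\hat u(t)|\le C\bar\mu(t)|\hat u_i-\hat u(t)| .$$

This proves the claim. Lemma 3.4 with $s=\Theta(\varepsilon)$ now yields $\|\bar u-\hat u\|_1\le C\nu$.

Put $\bar w:=(\hat\xi,\bar u)$, and take $w_*$ as in Theorem 3.1 with $\kappa=\nu^2$. Then $R\le C\nu$ and $\operatorname{osc}_{\mathbb S}(\bar u)\le2h\|\bar u-u_*\|_1\le C\nu^2$. By (3.11), $P_{\mathbb S}(w_*)-P_{\mathbb S}(\bar w)\le C\nu^2$.

For the reverse inequality, let $\hat u^{\mathbb S}$ come from the exchange of $(u_*,\hat u)$. The definition of $\bar u$ gives $H(\hat z_{\mathbb S},\bar u)\le H(\hat z_{\mathbb S},\hat u^{\mathbb S})$. Hence (2.8), (3.6) and (3.14) imply

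$$P_{\mathbb S}(\bar w)-P_{\mathbb S}(w_*)\le-\sum_i\ell_i'E(t_i,u_{*i})-\int_ZE(t,u_*)\,dt+C\nu^2\le C\nu^2 .$$

Since $\Phi_{\mathbb S}(\bar w)=O(\nu)$, we conclude that $V(\mathbb S,\omega)=\mathcal L_{\mathbb S}(\bar w)+O(\nu^2)$.

Let $\bar x$ be the state of $\bar w$. Then $\mathcal L_{\mathbb S}(\bar w)$ is the explicit expression in (5.1) with $\bar x$ in place of $\hat x$. We expand it in $y:=\bar x-\hat x$, noting that $y(a)=0$ and $\|y\|_\infty\le C\nu$. By (2.2) and the equation for $\hat p$, the difference between the two expressions is

$$\int_a^b\big[H_x(\hat z_{\mathbb S},\bar u)-H_x(\hat z_{\mathbb T},\hat u)\big]\,y(\pi_{\mathbb S}t)\,dt+O(\nu^2).$$

The bracket has $L^1$ norm $O(\nu)$ by (2.3), and (5.1) follows. ∎

**Remark 5.2.** Suppose in addition that $\mathbb T$ has finitely many gaps or that (W) holds. Let $[s,t)$ be a gap of $\mathbb T$, and let $\mathbb S=\mathbb T\cup[t-\varepsilon,t]$. Outside $[t-\varepsilon,t)$, the integrand in (5.1) with $\omega=\hat\omega$ is the unperturbed running cost. Therefore

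$$V(\mathbb S,\hat\omega)-J_{\mathbb T}(\hat w)=\varepsilon\Big\{\min_{v\in U}H\big((t,\hat x(t),\hat p(t),\hat\omega),v\big)-H\big((s,\hat x(s),\hat p(t),\hat\omega),\hat u(s)\big)\Big\}+O(\varepsilon^2).$$

The derivative of the value with respect to the end of a gap is thus a jump of the Hamiltonian. This may be compared with the continuity of the Hamiltonian at optimal sampling times proved in [7].

## 6. Conclusions

Under (H1)–(H3), the sensitivity of a minimizer with respect to its time scale is bounded by the function (1.4) of the gap lengths. No bound of smaller order can be given in terms of these lengths alone. Finite unions of points and intervals are exactly the time scales on which these hypotheses always give a linear estimate. On all other time scales a linear estimate needs more information, and the Weierstrass condition (W) is sufficient.

For a particular time scale, the best modulus may also depend on the arrangement of the gaps. For the middle third Cantor set, our results show that it is not $O(\varepsilon)$ and that it is $O(\varepsilon^{1/(1+\vartheta)})$ with $\vartheta=\log2/\log3$. We have not determined its exact order. Time-dependent control sets and pointwise state constraints are also not treated here.

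## A. Proofs of auxiliary lemmas

Of the two preceding lemmas, Lemma 3.4 needs only inequality (3.9). Under (H3)(b) this inequality is assumed. Under (H3)(a) it follows from Lemma 3.2, whose proof in that case does not use Lemma 3.4. The arguments below are therefore not circular.

*Proof of Lemma 3.2.* Let $w=(\xi,u)$. By (2.7), $|\Phi_{\mathbb S}(w)|\le C\varrho$. We construct a continuous family $w^c\in\mathcal W_{\mathbb S}$, for $c\in\mathbb R^r$ with $|c|\le2|\Phi_{\mathbb S}(w)|$, such that

$$\|w^c-w\|\le C|c|,\quad|\Phi_{\mathbb S}(w^c)-\Phi_{\mathbb S}(w)-c|\le\tfrac12|c|,\quad\mathcal L_{\mathbb S}(w^c)\le\mathcal L_{\mathbb S}(w)+C\varrho|c|. \tag{A.1}$$

The map $c\mapsto c-\Phi_{\mathbb S}(w^c)$ then sends this ball into itself. By Brouwer's theorem it has a fixed point $c$, and $\tilde w:=w^c$ is feasible and satisfies (3.7).

*Case* (a). Let $w^c$ have initial state $\xi+\sum_jc_j\xi_j$. Obtain its control $u^c(t)$ from $u(t)$ by applying in turn the flows of $X_j(\pi_{\mathbb S}t,\cdot)$ for the times $c_j$. This is an $\mathbb S$-control, and uniformly in $t$,

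$$u^c(t)=u(t)+\sum_jc_jX_j(\pi_{\mathbb S}t,u(t))+O(|c|^2).$$

By (2.8) and (2.3), every Bolza functional satisfies

$$F_{\mathbb S}(w^c)-F_{\mathbb S}(w)=\sum_jc_j\Big\{(\hat q^F)^T\xi_j+\int_a^bH^F_u(\hat z^F_{\mathbb T},\hat u)\,X_j(\pi_{\mathbb T}t,\hat u)\,dt\Big\}+O(\varrho|c|).$$

By (2.2), the expression in braces is the first variation of $F$ in the $j$th direction of (H3)(a). This variation is $e_j$ for $\Phi$ and zero for $\mathcal L$. Hence (A.1) holds when $\varrho_0$ is small.

*Case* (b). Put $\bar\varrho:=\varrho/\tau$, so that $h\le\bar\varrho$. We will choose first $\tau$ and then $\varrho_0$ small. For $y=\pm\bar\varrho e_j$, Lemma 3.4 with $s=\bar\varrho/\sqrt\tau$ and (H3)(b) give $\int_B|u^y-\hat u|\,dt\le C\sqrt\tau\,\bar\varrho$. Exchange the pair $(u,u^y)$. Since $\|u-\hat u\|_1\le\tau\bar\varrho$, estimate (3.5) yields

$$\|(u^y)^{\mathbb S}-u^y\|_1\le C\sqrt\tau\,\bar\varrho,\qquad\|(u^y)^{\mathbb S}-u\|_1\le C\bar\varrho .$$

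Let $\bar u^y$ be obtained by averaging $(u^y)^{\mathbb S}$ over each gap of $\mathbb S$, and put $\bar w^y:=(\xi^y,\bar u^y)\in\mathcal W_{\mathbb S}$. Since $f$ is affine in $u$, averaging does not change $\Phi_{\mathbb S}$. By Jensen's inequality, it increases neither the distance to $u$ nor the integral of $H(\hat z_{\mathbb S},\cdot)$. Using (2.7), (3.6) and $E\ge0$, we find

$$\|\bar w^y-w\|\le C\bar\varrho,\qquad|\Phi_{\mathbb S}(\bar w^y)-\Phi_{\mathbb S}(w)-y|\le C\sqrt\tau\,\bar\varrho,$$

$$\int_a^b\big[H(\hat z_{\mathbb S},\bar u^y)-H(\hat z_{\mathbb S},u)\big]dt\le2\int_a^bE(t,u^y)\,dt+Ch\bar\varrho\le C\bar\varrho^2 .$$

For $|c|\le2|\Phi_{\mathbb S}(w)|\le C\tau\bar\varrho$ define

$$w^c:=w+\sum_{j:\,c_j\ne0}\frac{|c_j|}{\bar\varrho}\,(\bar w^{y_j}-w),\qquad y_j:=\bar\varrho\,\operatorname{sgn}(c_j)\,e_j .$$

For small $\tau$ this is a convex combination of elements of $\mathcal W_{\mathbb S}$. It is continuous in $c$, and $\|w^c-w\|\le C|c|$. The principal part of (2.8) is affine in $w_1$ for the components of $\Phi$, and convex for $\mathcal L$. Together with $\hat q=0$, this gives

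$$|\Phi_{\mathbb S}(w^c)-\Phi_{\mathbb S}(w)-c|\le C(\sqrt\tau+\bar\varrho)|c|,\qquad\mathcal L_{\mathbb S}(w^c)-\mathcal L_{\mathbb S}(w)\le C\bar\varrho|c| .$$

Fixing $\tau$ and then $\varrho_0$ small enough, we obtain (A.1). ∎

*Proof of Lemma 3.3.* Let $w\in\mathcal W_{\mathbb T}$ with $R:=\|w-\hat w\|$ small and positive. Apply Lemma 3.2 with $(\mathbb S,\omega)=(\mathbb T,\hat\omega)$ and with $\varepsilon$ so small that $\Theta(\varepsilon)\le R$. Writing $\Phi=\Phi_{\mathbb T}(w)$, we get from (H2)

$$\mathcal L_{\mathbb T}(w)-J_{\mathbb T}(\hat w)\ge\alpha\big(\tfrac12R^2-C_0^2|\Phi|^2\big)-2C_0R|\Phi|\ge\tfrac\alpha4R^2-\beta|\Phi|^2 .$$

This is (3.8). Together with (2.8) it gives

$$\hat q^T(\xi-\hat\xi)+\int_a^bE(t,u)\,dt\ge-C\|w-\hat w\|^2$$

near $\hat w$. Taking $u=\hat u$ shows that $\hat q=0$. As $E$ is bounded, after enlarging $C$ we have $\int_a^bE(t,u)\,dt\ge-C\|u-\hat u\|_1^2$ for all $\mathbb T$-controls.

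Replacing $\hat u$ by $v$ on one gap proves (3.9) on that gap. Replacing it by $v$ on subsets of $\{\mu_{\mathbb T}=0\}$ of arbitrarily small measure shows that $E(t,v)\ge0$ almost everywhere on that set. We apply this to a countable dense set of $v\in U$ and conclude by continuity. ∎

*Proof of Lemma 3.4.* Suppose first that $\Theta=\Theta_{\mathbb T}$, and let $k$ attain the minimum in (1.4). Then $\ell_k\le h$, so $N<k$ and $|B|\le2k\varepsilon\le2\Theta(\varepsilon)$. This proves (3.10), because $U$ is bounded.

In the other two cases, consider the part of $B$ where $E(t,u)>(s+C_1\bar\mu)|u-\hat u|$. Its contribution is bounded by the last term of (3.10). On the rest of $B$ we have $|u-\hat u|\le D(t,s+C_1\bar\mu)$. It therefore suffices to prove

$$\int_BD\big(t,s+C_1\bar\mu(t)\big)\,dt\le C\big(\Theta(\varepsilon)+\tau s\big). \tag{A.2}$$

Assign to $t\in B$ the least index $i$ with $t\in G_i\triangle G_i'$. Any $G_j$ or $G_j'$ containing $t$ then has $j\ge i$. Consequently

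$$\bar\mu(t)\le3\ell_i,\qquad|\hat z_{\mathbb T}(t)-\hat z_{\mathbb T}(t_i)|\le C\ell_i. \tag{A.3}$$

*Assume* (W). Then $D(t,s')\le C(s'+\mu_{\mathbb T}(t))$ for all $s'>0$. For $\mu_{\mathbb T}(t)\le c$ this follows from (W), and otherwise from the boundedness of $U$. By (3.2), the integral in (A.2) is thus at most $C\varepsilon\sum_{i\le N}(s+\ell_i)\le C(\tau s+\varepsilon)$.

*Assume* (M). We compare $D$ at $t\in B$ with $D$ on the assigned gap. Put $\Delta:=|\hat u(t)-\hat u_i|$. By (2.5), (A.3) and (3.9), for almost all such $t$ and all $v\in U$,

$$\begin{aligned}E(t_i,v)&\le E(t,v)-E(t,\hat u_i)+C\ell_i\big(|v-\hat u(t)|+\Delta\big)\\&\le E(t,v)+C_2\ell_i\big(|v-\hat u(t)|+\Delta\big).\end{aligned}$$

The choice $v=\hat u(t)$ shows that $\Delta\le D(t_i,C_2\ell_i)$.

Now let $E(t,v)\le s'|v-\hat u(t)|$. If $|v-\hat u_i|\ge\Delta$, then $|v-\hat u(t)|\le2|v-\hat u_i|$, and hence $E(t_i,v)\le(2s'+3C_2\ell_i)|v-\hat u_i|$. If $|v-\hat u_i|<\Delta$, we use the bound on $\Delta$. In both cases $|v-\hat u_i|\le D(t_i,2s'+3C_2\ell_i)$, and so

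$$D(t,s')\le2D(t_i,2s'+3C_2\ell_i).$$

By (A.3), there is $C_3\ge1$ such that the integral in (A.2) is at most

$$4\varepsilon\sum_{i\le N}D\big(t_i,C_3\max\{s,\ell_i\}\big). \tag{A.4}$$

Condition (M) gives $\sum_{i\le N,\ \ell_i\le s'}\ell_iD(t_i,C_3s')\le Cs'$ for every $s'>0$. Since $\varepsilon\le\tau\ell_i$, the indices with $\ell_i\le s$ contribute at most $C\tau s$ to (A.4). For $j\ge1$, the indices with $2^{j-1}s<\ell_i\le2^js$ contribute at most

$$\frac{4\varepsilon}{2^{j-1}s}\cdot C\,2^js\le C\varepsilon .$$

Because $s\ge\varepsilon$, at most $C\log(1/\varepsilon)$ of these classes are nonempty. This proves (A.2). ∎
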